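# Tight Approximations for Mobile Charging and Energy Sharing with a Large Charger Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the JOIN-ME problem, a vehicle with energy budget $C_{\max}$ and travel cost $\alpha$ per unit distance charges some of $n$ sensors in a $d\times d$ field. The sensors then share energy over lossy links. Liu et al. gave the ratio $\frac18(1-1/e)\approx0.079$, with a relaxed budget, when $C_{\max}>2\sqrt2\,\alpha nd$. Under the same condition, we give a deterministic $(1-\varepsilon)$-approximation that respects the budget and takes $2^{O(1/\varepsilon^2)}$ times polynomial time. We also weaken the condition. With $\kappa=C_{\max}/(\alpha d\sqrt n)$, we obtain in polynomial time the ratio $1-7/\kappa$, the ratio $1-1/e-\varepsilon$ when $\kappa=\Omega(1/\sqrt{\log n})$, and the ratio $\Omega(1/\log(2+1/\kappa))$ when $C_{\max}\ge20\alpha d$. For general directed sharing networks, the order $1/\kappa$ of the first loss and the constant $1-1/e$ are optimal unless P = NP.**

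***Index Terms*—Mobile Charging, Energy Sharing, Approximation Scheme, Linear Programming, Inapproximability**

## I. Introduction

A wireless charging vehicle uses one battery both to move and to charge sensors. If sensors can forward energy, the vehicle can skip some of them at the price of transmission losses. The route, the charges and the transfers must therefore be chosen together.

Liu et al. [1] formulated this task as the JOIN-ME problem. Their main theorem gives the ratio $\frac18(1-1/e)$ for their RMES algorithm under the condition
$$C_{\max}>2\sqrt2\,\alpha nd. \tag{1}$$
The guarantee rests on [2] and allows the budget to be exceeded. We know of no later improvement for JOIN-ME. For general submodular rewards under a strict routing budget, the best polynomial-time ratio we know is the $\Omega(1/\log n)$ of Belgi and Nutov [3].

Our starting point is Few's observation [4] that all sensors lie on a tour of length $O(d\sqrt n)$. We therefore measure the budget by
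$$\kappa=\frac{C_{\max}}{\alpha d\sqrt n}.$$
Condition (1) says that $\kappa>2\sqrt{2n}$, and in this range one linear program is nearly optimal for large $n$. The harder case is $\kappa=O(1)$, where visiting every sensor may be unaffordable. This case arises when the sensor density is fixed and the budget is proportional to $n$. The default experiment of [1] has $\kappa\approx0.73$ and does not satisfy (1).

Our contributions are listed below. All algorithms are deterministic and respect the budget.

- **The original condition.** Under (1), we obtain the ratio $1-2.5/\sqrt n$ and an efficient polynomial-time approximation scheme. For any budget, we obtain $1-7/\kappa$ (Theorem 2).
- **Smaller budgets.** We obtain $1-1/e-\varepsilon$ when $\kappa=\Omega(1/\sqrt{\log n})$. This requirement is weaker than (1) by a factor of order $\sqrt{n\log n}$ (Theorem 3).
- **A condition independent of $n$.** For $C_{\max}\ge20\alpha d$, we obtain $\Omega(1/\log(2+1/\kappa))$, using [3] as a subroutine (Theorem 4).
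- **Matching lower bounds.** For general directed sharing networks, the losses of order $1/\sqrt n$ and $1/\kappa$, and the constant $1-1/e$, are optimal unless P = NP. Under a stronger hypothesis on 3SAT, the exponent $1/2$ of $\log n$ is also optimal (Theorem 1).

## II. Charging Model and Problem Formulation

### A. Charging Model Description

The base station and the sensors $S=\{1,\dots,n\}$ lie in $[0,d]^2$. Sensor $i$ has demand $e_i>0$ and charging efficiency $\eta_i\in(0,1]$. The link from $i$ to $j$ has efficiency $\eta_{ij}\in[0,1]$, where zero means no link. In [1], an existing link of length $d_{ij}$ has efficiency $\max\{1-pd_{ij},0\}$. Our algorithms allow arbitrary values. All input numbers are rational, and $\alpha,d>0$.

Let $g_{ij}$ be the largest product of efficiencies along a directed path from $i$ to $j$, with $g_{ii}=1$. These numbers are computable in polynomial time and satisfy $g_{ij}\ge g_{ik}g_{kj}$.

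A *plan* consists of a closed tour from the base, charges $x_i\in[0,E_{\max}]$ that vanish at unvisited sensors, and transfers $x_{ij}\ge0$. The residual energies must satisfy
$$\hat e_i=x_i+\sum_j g_{ji}x_{ji}-\sum_jx_{ij}\ge0 .$$

### B. Problem Formulation

**Definition 1** (JOIN-ME). *Find a plan that maximizes the utility $\sum_i\min\{1,\hat e_i/e_i\}$ subject to $\alpha L+\sum_i x_i/\eta_i\le C_{\max}$, where $L$ is the Euclidean length of its tour.*

We write OPT for the optimum. Charges are continuous, as in the benchmark of [1, Lemma 2 and Theorem 2]. In algorithms and proofs, we rescale lengths so that $\alpha=1$ and write $C=C_{\max}$. Logarithms are binary, and conditions involving $\log n$ refer to $n\ge2$.

### C. Inapproximability of JOIN-ME

Only part (c) of the next theorem uses the following assumption.

**Hypothesis H.** *There is no $\beta<1$ such that 3SAT formulas of size $s$ can be decided deterministically in time $2^{O(s^\beta)}$.*

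We avoid the Exponential Time Hypothesis, whose refutation has been announced. See [5] for a replacement of this kind.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for JOIN-ME with general directed sharing networks.*

*(a) Let $\kappa_0(n)\ge1$ be rational and computable in time polynomial in $n$. Achieving the ratio $1-c_0/\kappa_0(n)$ on instances with $\kappa\ge\kappa_0(n)$ is NP-hard. In particular, the ratio $1-c_0/(3\lceil\sqrt n\rceil)$ is NP-hard under (1), which excludes a fully polynomial scheme unless P = NP.*

*(b) For every $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that achieving $1-1/e+\varepsilon$ is NP-hard on instances with $\kappa\ge\kappa_\varepsilon$ and $n$ above any given constant.*

*(c) Assume Hypothesis H. For every $\tau>1/2$, no deterministic polynomial-time algorithm achieves $1-1/e-c_0$ on instances with $\kappa\ge(\log n)^{-\tau}$. For every $t<2$, no deterministic approximation scheme under (1) takes $2^{O(\varepsilon^{-t})}$ times polynomial time.*

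The proof is in Section V.

## III. Algorithms

### A. Energy Sharing Strategy

Put $a_{ij}=g_{ij}/e_j$. A *flow on* $X\subseteq S$ is a matrix $z\ge0$ whose rows outside $X$ are zero and which satisfies
$$\sum_jz_{ij}\le E_{\max}\quad\text{for all }i,\qquad \sum_ia_{ij}z_{ij}\le1\quad\text{for all }j. \tag{2}$$
The entry $z_{ij}$ is energy charged at $i$ and destined for $j$. The utility and charging cost of $z$ are
$$U(z)=\sum_{i,j}a_{ij}z_{ij},\qquad w(z)=\sum_{i,j}z_{ij}/\eta_i .$$
Lemma 1 shows that flows suffice. For a fixed tour, the best charges and transfers are thus given by a linear program.

### B. Full-Tour Strategy

**Algorithm 1: Full Tour**

1. Put $h=\lceil\sqrt n\rceil$ and $\bar L=d(h+(n+1)/h+3)$. If $\bar L\ge C$, return the empty plan.
2. Use Lemma 3 to find a tour of length at most $\bar L$ through the base and all sensors.
3. Return this tour with a flow that maximizes $U(z)$ subject to $w(z)\le C-\bar L$.

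### C. Cell Rounding Strategy

We use Karp's partition [6]. Given an integer $q\ge1$, cut the square into $q$ vertical strips that share the sensors as evenly as possible. Cut each strip horizontally into $q$ rectangles in the same way, breaking ties arbitrarily. This partitions $S$ into $q^2$ *cells* $S_r$, each with at most $\lceil n/q^2\rceil$ sensors. The closed rectangles have disjoint interiors and total perimeter $4qd$.

Suppose $\kappa\ge c/\sqrt{\log n}$, where $c>0$ is a fixed rational. Fix a rational $\varepsilon\in(0,1)$ and set
$$\theta=\frac{\varepsilon}{20},\quad \delta=\theta^2,\quad m=\left\lceil\frac{4\log n}{c^2\delta^2}\right\rceil,\quad q=\left\lceil\sqrt{n/m}\right\rceil,$$
$$B=(1+7\delta)C,\qquad B'=(1-8\delta)C .$$
Each cell has at most $m$ sensors, and hence polynomially many subsets.

Let $\operatorname{tsp}(A)$ be the length of a shortest closed tour through $A$ alone. For each $A\subseteq S_r$, apply the Held–Karp dynamic program [7] to distances rounded up. This gives a tour through $A$ and a rational upper bound $\ell(A)\le\operatorname{tsp}(A)+d/q$ on its length. Put $\ell(\emptyset)=0$.

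A *cell plan* consists of sets $A_r\subseteq S_r$ and a flow $z$ on their union. Its *weight* is $\sum_r\ell(A_r)+w(z)$.

Our relaxation has a variable $y_{rA}\ge0$ for each $A\subseteq S_r$, and a matrix $z^{rA}\ge0$ supported on the rows in $A$:
$$
\begin{aligned}
V=\max\ &\sum_{r,A}U(z^{rA})\\
\text{s.t. }&\sum_Ay_{rA}\le1 &&\text{for all }r,\\
&\sum_jz^{rA}_{ij}\le E_{\max}\,y_{rA}&&\text{for all }r,A,i,\\
&\sum_ia_{ij}z^{rA}_{ij}\le y_{rA}&&\text{for all }r,A,j,\\
&\sum_{r,A,i}a_{ij}z^{rA}_{ij}\le1&&\text{for all }j,\\
&\sum_{r,A}\bigl(\ell(A)y_{rA}+w(z^{rA})\bigr)\le B.
\end{aligned}\tag{3}
$$

Sampling $A$ with probability $y_{rA}$ is not enough, because a rare choice may consume most of the budget. We instead make such choices more frequent and reduce their charges accordingly.

Call cell $r$ *heavy* if $\sum_Aw(z^{rA})>\delta^2B$ in an optimal solution of (3), and *light* otherwise. The cells choose independently as follows.

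- A heavy cell always chooses the set $S_r$ and the matrix $\sum_Az^{rA}$.
- A light cell chooses the set $A$ and the matrix $(1-\delta)z^{rA}/y'_{rA}$ with probability
$$y'_{rA}=(1-\delta)y_{rA}+\frac{w(z^{rA})}{\delta B}. \tag{4}$$
Choices with $y'_{rA}=0$ are omitted. With the remaining probability, the cell chooses nothing.

The probabilities in a light cell sum to at most $(1-\delta)+\delta=1$. Let $(A_r,Z^r)$ be the choice of cell $r$, and define
$$Y_{rj}=\sum_ia_{ij}Z^r_{ij},\qquad F=\sum_j\Bigl(1-\prod_r(1-Y_{rj})\Bigr),$$
$$W=\sum_r\bigl(\ell(A_r)+w(Z^r)\bigr),\qquad \bar W=\mathbb E W,\qquad \Phi=F-\frac{V(W-\bar W)^2}{\theta B^2}.$$

**Algorithm 2: Cell Rounding**

1. Solve (3).
2. Fix the choices one cell at a time, without decreasing the conditional expectation of $\Phi$.
3. In $\sum_rZ^r$, scale down each column that violates (2) until equality holds. This gives a cell plan.
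4. If its weight exceeds $B'$, sort the cells of positive weight by nonincreasing ratio of utility supplied to weight. Keep the longest prefix of weight at most $B'$. Also keep the set of the next cell, and scale its flow by the fraction of its weight that fits within $B'$. Discard the other cells.
5. Merge the retained cell tours by Lemma 3.

### D. Cell Greedy Strategy

Suppose $C\ge20d$ and $\kappa<14$, and now take $q=\lfloor C/(20d)\rfloor$. Round distances up to rationals, with error at most $d/(qn)$. A *loop* is a closed walk on the sensors of one cell with rounded length at most $3d/q$. For $\lambda\ge0$, put
$$f_\lambda(X)=\max\{U(z)-\lambda w(z): z\text{ is a flow on }X\}.$$

We use the following result [3, Theorem 3(i)]. The input is a graph on $N$ vertices with nonnegative rational lengths, a root, a length budget, and a value oracle for a normalized monotone submodular function. A deterministic polynomial-time algorithm finds a closed walk through the root that respects the budget and has value within a factor $O(\log(2+N))$ of the best such walk.

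Let $\mu$ be the largest utility of a flow on a single sensor with $w(z)\le C/2$.

**Algorithm 3: Cell Greedy**

For each $\lambda=2^i\mu/(2C)$ with $0\le i\le\lceil\log 2n\rceil$, perform the steps below. Return the best plan found.

1. Start with $X=\emptyset$ and repeat $q^2$ times. Apply [3] to every cell and every root in it, with length budget $3d/q$ and reward $f_\lambda(X\cup\cdot)-f_\lambda(X)$. Add the best loop found to $X$.
2. Merge the chosen loops by Lemma 3.
3. Take a flow attaining $f_\lambda(X)$. If its cost exceeds $C/2$, scale it to cost $C/2$.

## IV. Theoretical Analysis

### A. Analysis for Energy Sharing

**Lemma 1.** *A flow $z$ on $X$ can be realized by charges on $X$ and transfers with utility $U(z)$ and charging cost $w(z)$. Conversely, every plan visiting $X$ yields a flow on $X$ with no smaller utility and no larger charging cost.*

*Proof:* For the first claim, put $x_i=\sum_jz_{ij}$ and $x_{ij}=z_{ij}$.

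For the converse, fix the charges. Among all transfers whose residuals are at least the given ones, choose one minimizing $\sum x_{ij}$. Then $x_{ik}=0$ whenever $i=k$ or $g_{ik}=0$.

Suppose $x_{ik}>0$ and $x_{kj}>0$. For small $t>0$, decrease $x_{ik}$ by $t$, decrease $x_{kj}$ by $g_{ik}t$, and increase $x_{ij}$ by $t$. Only the residual of $j$ changes, and it changes by $(g_{ij}-g_{ik}g_{kj})t\ge0$. This also holds when $i=j$. The sum of transfers decreases, a contradiction.

Thus a sensor that sends energy receives none, so $\sum_jx_{ij}\le x_i$ for all $i$. Put $z_{ij}=x_{ij}$ for $i\ne j$, and $z_{ii}=x_i-\sum_jx_{ij}$. Then $\sum_ia_{ij}z_{ij}=\hat e_j/e_j$. Scale down the columns where this value exceeds one. ■

From now on, $X^*$, $L^*$ and $z^*$ denote the visited set, tour length and flow of an optimal plan whose tour is shortest for $X^*$.

The next lemma is a form of the known submodularity of generalized flows [8]. We include a proof.

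**Lemma 2.** *The function $f_\lambda$ is normalized, monotone and submodular.*

*Proof:* The first two properties are immediate. By linear programming duality,
$$f_\lambda(X)=\min_{\pi\ge0}\Bigl(\sum_j\pi_j+E_{\max}\sum_{i\in X}h_i(\pi)\Bigr),$$
where $h_i(\pi)=\max\{0,\max_j(a_{ij}(1-\pi_j)-\lambda/\eta_i)\}$.

Let $\pi,\pi'$ be optimal for $X,Y$, and write $\vee,\wedge$ for coordinatewise maximum and minimum. We have
$$h_i(\pi\vee\pi')\le\min\{h_i(\pi),h_i(\pi')\},\qquad h_i(\pi\wedge\pi')=\max\{h_i(\pi),h_i(\pi')\}.$$
Using $\pi\vee\pi'$ for $X\cup Y$ and $\pi\wedge\pi'$ for $X\cap Y$ gives $f_\lambda(X\cup Y)+f_\lambda(X\cap Y)\le f_\lambda(X)+f_\lambda(Y)$. ■

### B. Analysis for Route Decomposition

The next two lemmas follow Few [4] and Karp [6], respectively.

**Lemma 3.** *For $N\ge1$, one can find in polynomial time a closed tour through the base and any $N$ points of the square with length at most $d(2\sqrt N+5)\le7d\sqrt N$. Consequently, at most $N$ closed tours can be merged into one tour through the base with extra length at most $7d\sqrt N$.*

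*Proof:* Cut the square into $h=\lceil\sqrt N\rceil$ equal horizontal strips. Traverse their midlines in alternating directions, with a vertical round trip to each of the $N+1$ points. The midlines cost $hd$, the round trips at most $(N+1)d/h$, and the connections and return at most $3d$. The sum is at most $d(2\sqrt N+5)$.

To merge tours, apply this construction to one point of each. The union is connected and Eulerian. ■

**Lemma 4.** *If a closed polygonal tour of length $L$ visits $X$, then $\sum_r\operatorname{tsp}(X\cap S_r)\le L+6qd$.*

*Proof:* Let $R$ be the rectangle of cell $r$, let $P_r$ be its perimeter, and let $L_r$ be the length of the tour in its interior. If the whole tour lies in the interior, then $\operatorname{tsp}(X\cap S_r)\le L_r$.

Otherwise the part in the interior consists of arcs with both ends on $\partial R$. Add the cycle $\partial R$. List the arc ends around it, with multiplicity, and join consecutive pairs along $\partial R$ in the cheaper of the two possible ways. This costs at most $P_r/2$. The resulting graph is connected and Eulerian, and contains $X\cap S_r$.

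In both cases, $\operatorname{tsp}(X\cap S_r)\le L_r+\frac32P_r$. Now use $\sum L_r\le L$ and $\sum P_r=4qd$. ■

### C. Analysis for Cell Rounding

Take the parameters of Section III-C. Since $C\ge cd\sqrt{n/\log n}$, we have $qd\le\delta C/2+d$. Lemma 3 gives $\ell(A)\le7d\sqrt m+d=O(d\sqrt{\log n})$. Hence, for all $n\ge n_0(c,\varepsilon)$,
$$qd\le\delta C,\qquad \ell(A)\le\delta^3C\quad\text{for every }A\subseteq S_r. \tag{5}$$
We assume (5) in this subsection.

**Lemma 5.** *(i) $V\ge\mathrm{OPT}$. (ii) A cell plan of weight $W_0>B$ has utility at most $VW_0/B$. (iii) Merging the tours of a cell plan of weight at most $(1-7\delta)C$ gives a feasible plan.*

*Proof:* By Lemma 4, $\sum_r\ell(X^*\cap S_r)\le L^*+7qd$. The optimum is therefore a cell plan of weight at most $B$. It gives a solution of (3) with integral $y$, proving (i).

For (ii), encode the cell plan in the same way and multiply all variables by $B/W_0$. For (iii), Lemma 3 adds length at most $7qd\le7\delta C$. ■

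**Lemma 6.** *Every outcome satisfies the row constraints in (2) and $0\le Y_{rj}\le1$. Moreover,*
$$\mathbb EF\ge(1-1/e-\delta)V,\qquad \bar W\le(1+2\delta)B,\qquad \operatorname{Var}W\le3\delta B^2 .$$

*Proof:* For a heavy cell, the first claim follows by summing the constraints of (3) over $A$. For a light cell, it follows from (3) and $(1-\delta)y_{rA}\le y'_{rA}$.

Put $v_j=\sum_{r,A,i}a_{ij}z^{rA}_{ij}$ and $\nu_j=\sum_r\mathbb EY_{rj}$. Then $(1-\delta)v_j\le\nu_j\le v_j\le1$. By independence,
$$\mathbb EF\ge\sum_j(1-e^{-\nu_j})\ge(1-1/e)\sum_j\nu_j\ge(1-1/e)(1-\delta)V .$$

The expected charging cost is at most that of the solution of (3). There are at most $\delta^{-2}$ heavy cells, so their tours cost at most $\delta C$ by (5). The second terms in (4) sum to at most $1/\delta$, so they add at most $\delta^2C$ to the expected tour cost. Thus $\bar W\le B+2\delta C\le(1+2\delta)B$.

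By (4), every choice of a light cell has charging cost at most $\delta B$. Its contribution $W_r$ to $W$ therefore lies in $[0,2\delta B]$. Heavy cells are deterministic, so
$$\operatorname{Var}W\le\sum_{r\text{ light}}\mathbb EW_r^2\le2\delta B\,\bar W\le3\delta B^2 .\qquad■$$

### D. Approximation Ratio Analysis

When $n$ is bounded by a constant, exhaustive search gives the ratio $1-\varepsilon$ for any budget. Indeed, for each tour, $C-L$ is an algebraic number of bounded degree and polynomial encoding length. We can compute its sign and, if it is positive, a lower approximation with relative error $\varepsilon$. We then solve the flow program with this budget. Scaling $z^*$ shows that the loss is at most a factor $1-\varepsilon$.

**Theorem 2.** *Algorithm 1 runs in polynomial time and has ratio at least $1-7/\kappa$. Under (1), this is at least $1-2.5/\sqrt n$. Under (1), for every $\varepsilon\in(0,1)$, a feasible plan of utility at least $(1-\varepsilon)\mathrm{OPT}$ can also be found deterministically in $2^{O(1/\varepsilon^2)}$ times polynomial time.*

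*Proof:* We have $\bar L\le7d\sqrt n$, so the first claim is trivial if $\bar L\ge C$. Otherwise $(1-\bar L/C)z^*$ is feasible in Step 3, because $w(z^*)\le C$. This gives the ratio $1-7/\kappa$. Under (1), $7/\kappa<2.5/\sqrt n$.

For the scheme, use Algorithm 1 if $n\ge7/\varepsilon^2$, and exhaustive search if $n=1$. Otherwise round distances up with error at most $\varepsilon C/(4(n+1))$. For every $X\subseteq S$, compute a shortest rounded tour through $X$ and the base by [7]. If it fits the budget, optimize the flow with the remaining energy. This takes $2^{O(n)}=2^{O(1/\varepsilon^2)}$ times polynomial time.

Since $n\ge2$, condition (1) gives $L^*\le\sqrt2(n+1)d\le3C/4$. For $X=X^*$, rounding therefore costs at most $\varepsilon C/4\le\varepsilon(C-L^*)$. Hence $(1-\varepsilon)z^*$ is feasible for this choice. ■

Combining Algorithm 1 with exhaustive search gives a polynomial-time approximation scheme on every class $\kappa\ge\kappa_0(n)$ with $\kappa_0(n)\to\infty$. If $\kappa_0$ is bounded, Theorem 1(a) excludes such a scheme unless P = NP.

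**Theorem 3.** *Fix $c,\varepsilon>0$. If $C_{\max}\ge c\,\alpha d\sqrt{n/\log n}$, a feasible plan of utility at least $(1-1/e-\varepsilon)\mathrm{OPT}$ can be found deterministically in polynomial time.*

*Proof:* We may take $c$ and $\varepsilon<1$ rational. Use exhaustive search for $n<n_0$ and Algorithm 2 otherwise.

Program (3) has polynomial size because $2^m=n^{O(1)}$. The conditional expectations of $F$ are given by products of means. Those of $(W-\bar W)^2$ are determined by the means and variances of the independent cell weights. Thus Step 2 takes polynomial time. By Lemma 6 and $\delta=\theta^2$, its outcome satisfies
$$\Phi\ge(1-1/e-\delta-3\theta)V. \tag{6}$$

Let $U_0$ and $W_0$ be the utility and weight after Step 3. Then $W_0\le W$ and
$$U_0=\sum_j\min\Bigl\{1,\sum_rY_{rj}\Bigr\}\ge F .$$
Step 4 is the fractional knapsack rule, except that one cell tour is paid for in full. It leaves weight at most $B'+\delta^3C\le(1-7\delta)C$, so the output is feasible by Lemma 5(iii). Its utility is at least
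$$U_0\min\{1,B'/W_0\}\ge(1-15\delta)\,U_0\min\{1,B/W_0\}, \tag{7}$$
where both minima equal one if $W_0=0$.

Write $x_+=\max\{x,0\}$. Lemma 5(ii) gives
$$U_0\min\{1,B/W_0\}\ge U_0-\frac VB(W_0-B)_+ .$$
Lemma 6 and the inequality $|x|\le\theta B/4+x^2/(\theta B)$ give
$$(W_0-B)_+\le2\delta B+|W-\bar W|\le\Bigl(2\delta+\frac\theta4\Bigr)B+\frac{(W-\bar W)^2}{\theta B}.$$
Therefore $U_0\min\{1,B/W_0\}\ge\Phi-(2\delta+\theta/4)V$. By (6) and (7), the output has utility at least
$$\Bigl(1-\frac1e-18\delta-\frac{13\theta}4\Bigr)V\ge\Bigl(1-\frac1e-\varepsilon\Bigr)V .$$
Lemma 5(i) completes the proof. ■

**Theorem 4.** *If $C_{\max}\ge20\alpha d$, a feasible plan of utility $\Omega(\mathrm{OPT}/\log(2+1/\kappa))$ can be found deterministically in polynomial time.*

*Proof:* For $\kappa\ge14$, use Algorithm 1. Otherwise use Algorithm 3. We have $20qd\le C<40qd$, so each cell has at most $1+1600/\kappa^2$ sensors. By Lemma 2 and [3], each chosen loop has marginal value within a factor $\rho=O(\log(2+1/\kappa))$ of the best, where $\rho\ge1$.

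The merged tour has length at most $3qd+7qd\le C/2$, so the plan is feasible.

A round trip to one sensor costs at most $C/2$, and each row of $z^*$, when halved, has utility at most $\mu$. Hence $\mu\le\mathrm{OPT}\le2n\mu$. Some trial therefore has $\mathrm{OPT}/(4C)\le\lambda\le\mathrm{OPT}/(2C)$. In that trial, $f_\lambda(X^*)\ge\mathrm{OPT}/2$.

By Lemma 4, $X^*$ is covered by at most $q^2$ cell tours of total length at most $46qd$. Cut them into at most $47q^2$ arcs of length at most $d/q$. The sensors served on each arc lie on a loop. Submodularity now shows that each round gains at least $(f_\lambda(X^*)-f_\lambda(X))/(47q^2\rho)$. After $q^2$ rounds,
$$f_\lambda(X)\ge\bigl(1-e^{-1/(47\rho)}\bigr)f_\lambda(X^*)\ge\frac{\mathrm{OPT}}{188\rho}.$$

Let $z$ attain $f_\lambda(X)$. If $z$ is not scaled, its utility is at least $f_\lambda(X)$. Otherwise $U(z)\ge\lambda w(z)$ shows that the scaled flow has utility at least $\lambda C/2\ge\mathrm{OPT}/8$. ■

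## V. Proof of Inapproximability

### A. Analysis for Coverage Gaps

A *system* consists of a universe $\mathcal U$, a family $\mathcal S$ of subsets, and an integer $k\ge1$. We call it:

- *$\Delta$-sparse* if $|\mathcal U|,|\mathcal S|\le\Delta k$, where $\Delta\ge1$;
- *complete* if at most $k$ sets cover $\mathcal U$;
- *$\varphi$-bounded* if, for every $j$, any $j$ sets cover at most a fraction $\varphi(j/k)$ of $\mathcal U$.

We use two published results.

**Gap 3SAT-5.** For some rational $\gamma\in(0,1)$, a 3SAT formula of size $s$ can be transformed in polynomial time into one of size $O(s\operatorname{polylog}s)$ with three distinct variables per clause and five occurrences per variable. Satisfiability is preserved. If the input is unsatisfiable, every assignment satisfies at most a fraction $1-\gamma$ of the new clauses. This combines Dinur's nearly linear PCP [9] with the linear-size regularization in [10, Section 2.1].

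**Label cover.** For each fixed $\zeta>0$, 3SAT reduces in polynomial time to a biregular bipartite graph $(V_1,V_2,E)$ with maps $\pi_{uv}:\Sigma_1\to\Sigma_2$ on its edges. Degrees and alphabet sizes depend only on $\zeta$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. For a satisfiable formula, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $\zeta$ [10], [11].

**Lemma 7.** *In each case below, 3SAT reduces in polynomial time to $\Delta$-sparse systems that are complete for satisfiable formulas and $\varphi$-bounded for unsatisfiable ones.*

*(i) $\varphi(t)=(1-\gamma+3t)/4$ and $\Delta=7$, with $|\mathcal U|\ge k$ and $k=O(s\operatorname{polylog}s)$.*

*(ii) $\varphi(t)=1-e^{-t}+\varepsilon$ and $\Delta=\Delta(\varepsilon)$, for any fixed $\varepsilon\in(0,1)$.*

Part (ii) is Feige's construction [10], with a bound for every number of sets as in [12]. We give the proof because we need sparsity.

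*Proof:* (i) Take a Gap 3SAT-5 formula with $k$ variables. Use five elements per variable and one per clause, so $|\mathcal U|=20k/3$. Each literal covers the elements of its variable and the clauses containing it.

Suppose $j$ literals involve $v$ variables. Select one of them for each such variable. In the unsatisfiable case, the selected literals cover at most $(1-\gamma)5k/3$ clauses. Each other literal covers at most five further clauses. The number of covered elements is at most $5v+(1-\gamma)5k/3+5(j-v)$, which gives the bound. Completeness is immediate.

(ii) Fix an integer $D\ge2$. A *star* is a tuple $(v;u_1,\dots,u_D)$, where $v\in V_2$ and the $u_i$ are neighbors of $v$, with repetition allowed. An element is a star together with a map $\chi:\Sigma_2\to\{1,\dots,D\}$. The set indexed by $(u,a)\in V_1\times\Sigma_1$ contains this element if $u_i=u$ and $\chi(\pi_{uv}(a))=i$ for some $i$.

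Put $k=|V_1|$. Both $|\mathcal U|$ and $|\mathcal S|$ are $O(k)$. A satisfying labeling gives a cover: take $i$ to be the value of $\chi$ on the label of $v$.

For soundness, choose $tk$ sets. We may assume $t\le\ln(1/\varepsilon)$, since otherwise $\varphi(t)\ge1$. Let $M_u$ be the list of labels chosen at $u$. In a uniformly random star, each $u_i$ is uniform in $V_1$. Put $P_i=\pi_{u_iv}(M_{u_i})$. Call the star *bad* if some $|M_{u_i}|$ exceeds a constant $T$, or if two of the $P_i$ intersect.

The first event has probability at most $Dt/T$. Let $\omega$ be the probability that $P_1$ meets $P_2$ while both lists have size at most $T$. Label each $u$ randomly from its list. Independently, label each $v$ by projecting a random label from the list of a random neighbor. Use arbitrary labels for empty lists. This satisfies an expected fraction at least $\omega/T^2$ of the edges, so $\omega\le T^2\zeta$.

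For a star that is not bad, the uncovered fraction of maps $\chi$ is $(1-1/D)^{\sum|P_i|}\ge(1-1/D)^{\sum|M_{u_i}|}$. By Jensen's inequality, the overall uncovered fraction is at least
$$(1-1/D)^{Dt}-Dt/T-D^2T^2\zeta .$$
Choose $D$ large, then $T$ large, then $\zeta$ small. This makes the expression at least $e^{-t}-\varepsilon$ for all $0\le t\le\ln(1/\varepsilon)$. ■

### B. Analysis for Planar Placement

**Lemma 8.** *Given a $\Delta$-sparse system and an integer $b\ge1$, one can construct a $\Delta$-sparse system with parameter $k'=b^2k$ and $b^2|\mathcal U|$ elements, whose sets occupy distinct integer points of $[0,2\sqrt{\Delta k'}]^2$. The construction takes time polynomial in $b$ and the input size, and preserves $\varphi$-boundedness for concave $\varphi$. If the input is complete, a cover by at most $k'$ sets lies on a closed tour through the origin of length at most $(1+16\sqrt\Delta/b)k'$.*

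*Proof:* Take $b^2$ disjoint copies of the system. Jensen's inequality preserves $\varphi$-boundedness. Arrange $\lceil\sqrt{\Delta k}\rceil^2$ blocks of $b\times b$ integer points in a square, and place the copies of each original set in one block.

Each block has a closed tour of length at most $b^2+2b$. By Lemma 3, merging the tours of the at most $k$ blocks of a cover costs at most $14bk\sqrt\Delta$. The total is at most $b^2k+16bk\sqrt\Delta$. ■

Given sets placed in the plane, a budget $C\ge1$ and a number $\xi\in(0,1)$, we form a JOIN-ME instance with $\alpha=1$, $E_{\max}=C$ and the base at the origin.

- Each set becomes a *supplier* at its point, with charging efficiency $1$ and demand $C/\xi$.
- Each element becomes a *receiver* at the origin, with demand $e_0=1/(2|\mathcal U|)$ and charging efficiency $\xi e_0/C$.
- The only links go from each supplier to the receivers of its elements. They may have any efficiencies in $[1/2,1]$. This includes the linear loss law of [1] with $0\le p\le1/(3d)$.

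This instance has two properties.

**(P1)** A tour visiting a cover can satisfy all receivers with charging cost at most $1$. It suffices to send $2e_0$ toward each receiver.

**(P2)** In any feasible plan, the total utility of suppliers and receivers is at most $\xi$ plus the number of elements covered by visited suppliers. To see this, apply Lemma 1. Diagonal entries of the flow earn $\xi/C$ per unit of cost, and the other entries benefit only covered elements.

A tour of length $L$ visits at most $L+1$ distinct integer points. We use this in parts (a) and (b) below.

### C. Proof of Theorem 1

*Part (a).* Apply Lemmas 7(i) and 8 with a large constant $b$. Write $k$ for the new parameter. We may assume that $k\ge48/\gamma$ and that, in the satisfiable case, the covering tour has length at most $(1+\gamma/24)k$. Put $B_0=(1+\gamma/12)k$.

Add $k$ *sinks* at the origin, with no links, charging efficiency $1$ and demand $(C-B_0)/k$. Then $n\le15k$, and we can take $d=\lceil2\sqrt{7k}\rceil\le7\sqrt k$. Set $C=28\kappa_0(n)k$, so that $\kappa\ge\kappa_0(n)$.

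In the satisfiable case, (P1) shows that the tour and the receivers cost at most $B_0$. The rest of the budget satisfies the sinks. Hence $\mathrm{OPT}\ge N$, where $N=|\mathcal U|+k\le8k$.

In the unsatisfiable case, consider a plan with tour length $L$.

- If $L\le(1+\gamma/8)k$, it visits at most $(1+\gamma/6)k$ suppliers. At least $\gamma|\mathcal U|/8\ge\gamma k/8$ elements remain uncovered.
- Otherwise $L-B_0>\gamma k/24$, and the sinks earn at most
$$k\,\frac{C-L}{C-B_0}\le k-\frac{\gamma k^2}{24C}=k-\frac{\gamma k}{672\,\kappa_0(n)}.$$

Take $\xi=\gamma/(1344\,\kappa_0(n))$. By (P2), $\mathrm{OPT}\le N(1-\gamma/(10752\,\kappa_0(n)))$. This proves the claim with $c_0=\gamma/11000$. The choice $\kappa_0(n)=3\lceil\sqrt n\rceil$ ensures (1).

*Part (b).* Apply Lemmas 7(ii) and 8. Take a constant $b$ so large that $k\ge2/\varepsilon$ and the covering tour has length at most $(1+\varepsilon)k$. Increasing $b$ also makes $n$ exceed any given constant.

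Set $C=(1+\varepsilon)k+1$ and $\xi=\varepsilon$. We have $n\le2\Delta k$ and can take $d\le3\sqrt{\Delta k}$, so $\kappa\ge1/(5\Delta)$.

In the satisfiable case, $\mathrm{OPT}\ge|\mathcal U|$. Otherwise a plan visits at most $(1+2\varepsilon)k$ suppliers, and (P2) gives
$$\mathrm{OPT}\le(1-e^{-1-2\varepsilon}+2\varepsilon)|\mathcal U|<(1-1/e+3\varepsilon)|\mathcal U|.$$
Rescaling $\varepsilon$ proves the claim.

*Part (c).* The instances in part (a) have $n=O(s\operatorname{polylog}s)$, and under (1) their gap is $\Omega(1/\sqrt n)$. A scheme with the stated running time would decide 3SAT in time $2^{O(n^{t/2})}\operatorname{poly}(s)$. For $t<2$, this contradicts Hypothesis H.

For the other claim, fix a rational $\beta$ with $1/(2\tau)<\beta<1$. Put $\varepsilon=\gamma/1000$ and let $s$ be large. Build two placed systems from the same formula.

- The *outer* system uses Lemmas 7(ii) and 8 with $b=2^{\lceil s^\beta\rceil}$. Call its parameter $k_1$.
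- The *inner* system uses Lemmas 7(i) and 8 with a large constant $b$. Its parameter is $k_2=O(s\operatorname{polylog}s)$.

In the satisfiable case, their covering tours have lengths at most $(1+\varepsilon)k_1$ and $(1+\varepsilon)k_2$. Scale the inner placement by $\sigma=3/k_2$. Its square now has diameter $O(1/\sqrt{k_2})$, so we may assume that both this diameter and $\sigma$ are at most $\varepsilon$.

At each outer set $P$, place a translate of the scaled inner placement with its origin at $P$. Call this a *cluster*. The copy of the inner set $Q$ in this cluster represents $P\times Q$, a subset of the product $\mathcal U$ of the two universes. Form the JOIN-ME instance with $C=4(1+\varepsilon)k_1+1$ and $\xi=\varepsilon$.

Here $d=O(\sqrt{k_1})$ and $n=O(k_1k_2)$, while $\log n=\Theta(s^\beta)$. Since $\tau\beta>1/2$, for large $s$ we have
$$\kappa=\Omega(1/\sqrt{k_2})\ge(\log n)^{-\tau}.$$

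If the formula is satisfiable, follow the outer covering tour and insert the inner covering tour at each of its at most $k_1$ sets. The length is at most $4(1+\varepsilon)k_1$, so $\mathrm{OPT}\ge|\mathcal U|$ by (P1).

Suppose the formula is unsatisfiable. Consider a plan that visits $h\ge1$ clusters, with $j_P$ suppliers in cluster $P$ and $J$ in total. (If it visits none, its utility is at most $\xi$.) Distinct suppliers are at distance at least $\sigma$, and suppliers in distinct clusters are at distance at least $1-\varepsilon$. Thus $L\ge(h-1)(1-\varepsilon)+(J-h)\sigma$. Summing over visited clusters, we get
$$C+1\ge(1-2\varepsilon)\sum_P(1+3j_P/k_2). \tag{8}$$

Let $\psi_P$ be the fraction of the inner universe covered in cluster $P$. For all $x\ge0$,
$$\min\{1,(1-\gamma+3x)/4\}\le(1-\gamma/7)(1+3x)/4,$$
as one checks separately for $x\le2$ and $x>2$. Lemma 7(i) and (8) therefore give
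$$\sum_P\psi_P\le\frac{(1-\gamma/7)(C+1)}{4(1-2\varepsilon)}\le(1-\gamma/8)k_1 .$$

For an inner element $y$, let $N_y$ count the clusters in which it is covered. The average of $N_y$ is $\sum_P\psi_P$. Among the pairs with second coordinate $y$, the covered fraction is at most $1-e^{-N_y/k_1}+\varepsilon$. Concavity and (P2) yield
$$\mathrm{OPT}\le\bigl(1-e^{-1+\gamma/8}+2\varepsilon\bigr)|\mathcal U|\le(1-1/e-\gamma/30)|\mathcal U|.$$
A polynomial-time algorithm with ratio $1-1/e-c_0$ would thus decide the formula in time $2^{O(s^\beta)}$, contradicting Hypothesis H. ■

## VI. Related Work

The closest work is [1], from which we take the model. Energy sharing between sensors was developed by Zhu et al. [13]. Liang et al. [14] studied charging reward maximization without sharing.

For submodular rewards under routing budgets, Zhang and Vorobeychik [2] gave bicriteria guarantees, and Chekuri and Pál [15] gave a logarithmic approximation in quasi-polynomial time. Polynomial-time results of Rohwedder and Zenklusen [16] and Rohwedder [17] preceded the $O(\log n)$ factor of [3]. These results apply to general graphs and need no large budget. Ours use Euclidean geometry and the flow structure of JOIN-ME. Filmus, Schwartz and Smal [18] study a related question without routing: how the ratio changes when a constant fraction of the ground set may be chosen.

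Independent rounding of a configuration program with ratio $1-1/e$ is a standard technique; see [19]. The geometric estimates come from [4], [6], and the coverage gaps from [10], [12]. Our additions are the use of these estimates to relax the shared travel and charging budget, the modified rounding (4) that controls its variance, and the planar reductions that track $\kappa$.

## VII. Conclusion

Under the budget condition of [1], JOIN-ME has an efficient approximation scheme that never exceeds the budget. Unless P = NP, its best polynomial-time ratio under that condition is $1-\Theta(1/\sqrt n)$, and its approximation threshold under the weaker condition $C_{\max}\ge c\,\alpha d\sqrt{n/\log n}$ is $1-1/e$.

Two questions remain. We have not shown that the logarithmic ratio of Theorem 4 is tight. Our lower bounds also use freely chosen directed links, so better ratios may be possible when links are determined only by a sharing range.
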